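# The Sample Complexity of Autoencoders with Noisy Latent Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder with an $m$-bit latent code can be learned from $n$ examples with excess error about $\sqrt{2^m/n}$, and for a noiseless code no learner does better. The same guarantee holds when a channel corrupts the code, but it takes no account of the noise. In this work we determine the dimension-free minimax rate, up to logarithmic factors, for every finite channel that can carry one bit. The rate is set by how often a decoder that samples from the posterior recovers a message, and empirical risk minimization attains it. For memoryless channels, learning has a sharp threshold at $e^{mC}$ examples, where $C$ is the Shannon capacity. For bit flips and erasures we obtain the whole learning curve, whose tail is governed by a Rényi information of order $3/2$. Finally, we show that uniform convergence over all decoders misses this rate by a factor exponential in $m$.

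## 1 Introduction

We study how much data is needed to learn an encoder and a decoder that communicate through a noisy channel. Such pairs are known as channel-optimized vector quantizers (Farvardin, 1990), and today they are trained as autoencoders with a noise layer in the middle (Farsad et al., 2018; Bourtsoulatze et al., 2019). With $M$ codewords and no noise, the task is $k$-means clustering with $k=M$. Its minimax excess error in high dimension is $\sqrt{M/n}$ up to logarithms (Bartlett et al., 1998; Fefferman et al., 2016). With noise, Linder et al. (1997) proved an upper bound of order $\sqrt{dM\log n/n}$ for data in $\mathbb R^d$.

This leaves two questions. First, the bound is the same for a perfect channel and a nearly useless one, although noise is widely used as a regularizer. How much data does it save? Second, the known lower bounds concern the noiseless case. What is the best possible rate for a given channel?

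We answer both with one quantity, the largest probability $\gamma(N)$ with which posterior sampling recovers one of $N$ messages. Up to logarithms, the minimax excess error is
$$\max_{N\le n}\ \gamma(N)\sqrt{N/n}.$$

The upper bound has three steps. First, a trained decoder is a posterior mean, so $N$ training points reproduce it to accuracy $\sqrt{\gamma(N)}$. Second, the loss sees the decoder only through the channel, which gains another factor $\sqrt{\gamma(N)}$. Third, a penalized encoder transfers both gains from the training set to unseen data. The lower bound hides random rotations of an optimal autoencoder in the data distribution.

Our contributions are: 1) matching upper and lower bounds for general channels; 2) a generalization bound for every fixed point of Lloyd's algorithm; 3) a threshold at capacity, and explicit learning curves for the two standard binary channels.

## 2 Autoencoders and Noisy Channels

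### 2.1 Preliminaries

A *channel* is a stochastic matrix $W(y|c)$ from a finite set $\mathcal C$ of $M\ge2$ codewords to a finite set $\mathcal Y$. For a scalar or vector function $h$ on $\mathcal Y$, write $Wh(c)=\sum_yW(y|c)h(y)$.

Data lie in the unit ball $B$ of an infinite-dimensional separable Hilbert space, which covers all finite dimensions at once. A *decoder* is any map $g:\mathcal Y\to B$. Sending the input $x$ as the codeword $c$ costs
$$\ell_g(x,c)=\sum_yW(y|c)\,|x-g(y)|^2 .$$
The best encoder for $g$, even among stochastic ones, picks a minimizing codeword. We therefore put $\ell_g(x)=\min_c\ell_g(x,c)$ and define the *risk* $L_P(g)=\mathbb E_{X\sim P}\,\ell_g(X)$.

Logarithms are natural, $0/0=0$, $n\ge2$, and $\Lambda=\log(nM)$. The letter $K$ denotes positive absolute constants that may change from line to line.

### 2.2 The Empirical Design Problem

A learner knows $W$, receives independent samples $X_1,\dots,X_n$ from an unknown $P$ on $B$, and outputs a decoder $\hat g$. We want the *minimax excess risk*
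$$\mathcal E_n(W)=\inf_{\text{learners}}\ \sup_P\ \Big[\mathbb E\,L_P(\hat g)-\inf_gL_P(g)\Big].$$
The zero decoder shows that $\mathcal E_n\le1$.

The training loss is $L_n(g)=\frac1n\sum_i\ell_g(X_i)$. The *centroid decoder* of a list of pairs $(x_i,c_i)$ is
$$y\mapsto\frac{\sum_iW(y|c_i)\,x_i}{\sum_iW(y|c_i)} .$$
Given $g$, let $c_i$ minimize $\ell_g(X_i,\cdot)$, with ties broken by a fixed rule. Let $\bar g$ be the centroid decoder of the pairs $(X_i,c_i)$. The map $g\mapsto\bar g$ is one step of Lloyd's algorithm, and its *residual* is
$$\rho_n(g)=\frac1n\sum_iW|g-\bar g|^2(c_i)=L_n(g)-\frac1n\sum_i\ell_{\bar g}(X_i,c_i).$$
The residual vanishes at fixed points of the algorithm, and $\rho_n(g)\le L_n(g)-\min L_n$ for every $g$.

## 3 The Effective Size of a Noisy Code

Take codewords $c_1,\dots,c_N$, with repetitions allowed. Draw a uniform index, send its codeword through the channel, and draw a guess from the posterior distribution of the index. The best achievable probability of a correct guess is
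$$\gamma(N)=\max_{c_1,\dots,c_N}\ \frac1N\sum_y\frac{\sum_iW(y|c_i)^2}{\sum_iW(y|c_i)} .\tag{1}$$
We have $1/N\le\gamma(N)\le1$. Listing each codeword twice gives
$$2\gamma(2N)\ge\gamma(N).\tag{2}$$
Let $\mathcal N$ be the set of powers of two in $[2,n]$, and define
$$\lambda_N=\sqrt{N/n},\qquad \Gamma_n=\max_{N\in\mathcal N}\lambda_N\gamma(N).$$
Note that $\sum_{N\in\mathcal N}\lambda_N<4$ and $\sqrt{2/n}=\lambda_2\le2\Gamma_n$.

**Theorem 1.** *For every channel with $\gamma(2)\ge3/4$ and every $n\ge2$,*
$$\frac{\Gamma_n}{K\Lambda^{7}}\ \le\ \mathcal E_n(W)\ \le\ K\Lambda^5\,\Gamma_n .$$
*The upper bound holds for all channels and is attained by empirical risk minimization.*

Sections 4 and 5 prove the two halves. The condition on $\gamma(2)$ holds as soon as two rows of $W$ are at total variation distance at least $3/4$. Some such condition is needed, since a useless channel reduces the problem to estimating a mean, with excess risk of order $1/n$. A noiseless channel has $\gamma(N)=\min(1,M/N)$, which recovers the $k$-means rate.

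## 4 Generalization of Trained Codes

**Theorem 2.** *For every channel and every $P$,*
$$\mathbb E\,\sup_g\big[L_P(g)-L_n(g)-12\rho_n(g)\big]\le K\Lambda^5\,\Gamma_n .$$

An empirical risk minimizer has $\rho_n=0$, and $\mathbb E\min L_n\le\inf L_P$. So Theorem 2 gives the upper bound in Theorem 1. It also covers approximate minimizers, and it bounds the generalization gap of all Lloyd fixed points simultaneously.

### 4.1 Subsampling the Decoder

The first lemma is in the spirit of soft covering (Wyner, 1975; Han & Verdú, 1993).

**Lemma 1.** *Let $\bar g$ be the centroid decoder of $(x_i,c_i)_{i\le n}$. For every $N$, some list of $N$ of these pairs, with repetitions allowed, has a centroid decoder $h$ satisfying*
$$\frac1n\sum_iW|\bar g-h|^2(c_i)\le128\,\gamma(N).$$

*Proof.* Draw independent uniform indices $I_1,\dots,I_N$. Fix $y$ with $q=\frac1n\sum_iW(y|c_i)>0$, and put
$$w_j=W(y|c_{I_j}),\qquad T=\sum_jw_j,\qquad a=\mathbb ET=Nq,\qquad r=\frac{\mathbb E[w_1\min(1,w_1/a)]}q .$$

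Let $S=\sum_j(\xi_j-\mathbb E\xi_j)$, where $\xi_j$ is a fixed vector function of $I_j$ with $|\xi_j|\le2w_j$. Split $S=S_1+S_2$ into the centered sums of the terms with $w_j\le a$ and with $w_j>a$. Then
$$\mathbb E|S_1|^2\le4N\,\mathbb E[w_1^2;w_1\le a],\qquad \mathbb E|S_2|\le4N\,\mathbb E[w_1;w_1>a].$$
Since $\min(1,(u+v)^2)\le2u^2+2v$ for $u,v\ge0$,
$$\mathbb E\min(1,|S|^2/a^2)\le8r.\tag{3}$$

The sum $Z=\sum_jw_j(x_{I_j}-\bar g(y))$ has mean zero. If $T\ge a/2$, then $|h(y)-\bar g(y)|=|Z|/T\le2|Z|/a$. If not, then $2|T-a|\ge a$. In both cases
$$|h(y)-\bar g(y)|^2\le4\min(1,|Z|^2/a^2)+4\min(1,4(T-a)^2/a^2).$$
Applying (3) to $Z$ and to $2(T-a)$ gives $\mathbb E|h(y)-\bar g(y)|^2\le64r$.

Jensen's inequality in $w_2,\dots,w_N$ gives
$$\frac1N\,\mathbb E\frac{\sum_jw_j^2}{T}\ge\mathbb E\frac{w_1^2}{w_1+a}\ge\frac{qr}2 .$$
By (1), the left side summed over $y$ is at most $\gamma(N)$. Hence $\mathbb E\sum_yq\,|h(y)-\bar g(y)|^2\le128\gamma(N)$, and some draw achieves this. ∎

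### 4.2 Bracketing through the Channel

The encoder may choose any codeword, so we need approximations that are valid for all codewords at once. We use the following result of Alon et al. (2021) and recall its proof.

A *partial labeling* of a set assigns $\pm1$ to some of its elements. A class of partial labelings *shatters* a subset if it realizes every sign pattern on it.

**Lemma 2.** *Suppose a class of partial labelings of a $D$-element set shatters no $N$ elements. Then there are at most $(D+1)^{N\log_2(D+1)}$ total labelings such that every member of the class extends to one of them.*

*Proof.* Let $s(\mathcal H)$ count the subsets shattered by $\mathcal H$. Let $\mathcal H_{z,b}$ consist of the members giving $z$ the label $b$. Then $s(\mathcal H)\ge s(\mathcal H_{z,+})+s(\mathcal H_{z,-})$, because a set shattered by both subclasses is shattered by $\mathcal H$ both with and without $z$.

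To extend a target labeling, scan the elements in a fixed order. At $z$, guess the label whose subclass of the current class has larger $s$, with a fixed rule for ties. If the target has the opposite label, correct the guess and pass to the subclass with that label. Each correction at least halves $s$, which starts at no more than $(D+1)^N$ and stays positive. So there are at most $N\log_2(D+1)$ corrections, and their positions determine the output. ∎

**Lemma 3.** *Let $z_1,\dots,z_{2n}$ lie in the unit ball of a Hilbert space, let $N\in\mathcal N$, and write $\gamma=\gamma(N)$. There is a family $\mathcal F_N$ of real functions on $[2n]\times\mathcal C$, with $\log|\mathcal F_N|\le KN\Lambda^3$, such that for every map $\Delta$ from $\mathcal Y$ to that ball some $F\in\mathcal F_N$ satisfies*
$$0\le F(i,c)-\langle z_i,W\Delta(c)\rangle\le10\sqrt{\gamma\,W|\Delta|^2(c)}+9\gamma\qquad\text{for all }i,c.$$

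*Proof.* Write $s(c)^2=W|\Delta|^2(c)\le1$. Fix $\eta\in[\sqrt\gamma/2,1]$ and put
$$a(i,c)=\langle z_i,W\Delta(c)\rangle+\eta s(c)^2,\qquad w(c)=\eta s(c)^2+2\gamma/\eta .$$
Consider the triples $(i,c,t)$ with $t\in\gamma\mathbb Z\cap[-1,8]$. There are at most $20n^2M$ of them. Each $\Delta$ defines a partial labeling, with label $+1$ if $t\le a-w$ and label $-1$ if $t\ge a+w$.

Suppose $N$ triples $(i_j,c_j,t_j)$ are shattered. Then for every sign vector $\sigma$ there is a $\Delta$ with
$$\sum_j\sigma_ja(i_j,c_j)-\eta\sum_js(c_j)^2\ \ge\ \sum_j\sigma_jt_j+2N\gamma/\eta .\tag{4}$$
Put
$$V_y=\sum_j\sigma_jW(y|c_j)z_{i_j},\qquad V'_y=\sum_j\sigma_jW(y|c_j),\qquad T_y=\sum_jW(y|c_j).$$
Because $\eta|\Delta|\le1$, the left side of (4) is at most
$$\sum_y\Big[(|V_y|+|V'_y|)\,|\Delta(y)|-\eta T_y|\Delta(y)|^2\Big]\le\sum_y\frac{(|V_y|+|V_y'|)^2}{4\eta T_y}.$$
For uniform $\sigma$ we have $\mathbb E(|V_y|+|V'_y|)^2\le4\sum_jW(y|c_j)^2$. So by (1) this bound has mean at most $N\gamma/\eta$. The right side of (4) has mean $2N\gamma/\eta$, a contradiction.

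Lemma 2 now supplies at most $\exp(KN\Lambda^2)$ total labelings. Take one that extends the labeling of $\Delta$, and let $t(i,c)$ be the least threshold it labels $-1$. Since $a+w\in[-1,7]$, this threshold exists and satisfies $a-w<t(i,c)\le a+w+\gamma$. Therefore $F_\eta=t+2\gamma/\eta$ satisfies
$$0\le F_\eta(i,c)-\langle z_i,W\Delta(c)\rangle\le2\eta s(c)^2+4\gamma/\eta+\gamma .$$

Let $F$ be the minimum of $F_\eta$ over the at most $K\Lambda$ powers of two in $[\sqrt\gamma/2,1]$. For each $c$, one of them lies in $(\eta_*/2,\eta_*]$, where $\eta_*=\min(1,\sqrt\gamma/s(c))$. That choice gives the stated error, and there are at most $\exp(KN\Lambda^3)$ possible functions $F$. ∎

### 4.3 Chaining with a Penalized Encoder

Lemma 1 controls the decoder only at the codewords used in training, while a new input may prefer other codewords. In the analysis we therefore charge each codeword for the approximation error it sees.

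*Proof of Theorem 2.* Draw a second sample of size $n$, with empirical loss $L'_n$. By Jensen's inequality we may replace $L_P$ by $L_n'$. Fix the $2n$ points $x_1,\dots,x_{2n}$, and let independent fair coins decide which member of each pair $\{i,n+i\}$ is a training point and which is a test point. For $v\in\mathbb R^{2n}$ put
$$D(v)=\frac1n\sum_{\rm test}v_i-\frac1n\sum_{\rm train}v_i,\qquad\|v\|^2=\frac1n\sum_{i\le2n}v_i^2 .$$

**The penalty.** Let $\mathcal G_N$ be the set of centroid decoders of all lists of $N$ pairs $(x_i,c)$. It has at most $(2nM)^N$ elements. A *configuration* consists of a decoder $g$ and a choice of $h_N\in\mathcal G_N$ for each $N\in\mathcal N$. For a configuration define
$$p(y)=\sum_{N\in\mathcal N}\lambda_N|g(y)-h_N(y)|^2\le16,\qquad \pi=Wp,\qquad u_i=\min_c\big[\ell_g(x_i,c)+\pi(c)\big].$$
Let $\pi_i$ be the value of $\pi$ at a minimizer, and let $\bar\pi=\frac1n\sum_{i\le2n}\pi_i$.

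**Approximation at level $N$.** We can write
$$|x-g|^2+p=\Big[|x-h_N|^2+\sum_{N'<N}\lambda_{N'}|h_N-h_{N'}|^2\Big]+\big\langle(x,1),\Delta_N\big\rangle,\tag{5}$$
where $\Delta_N=(2(h_N-g),b_N)$ and the scalar function $b_N$ does not depend on $x$. All decoders take values in $B$ and $\sum\lambda_{N'}<4$, so $|b_N|\le18|g-h_N|+p$. Consequently
$$|\Delta_N|\le20|g-h_N|+p\le56,\qquad W|\Delta_N|^2\le K\pi/\lambda_N .$$

Apply $W$ to (5) with $x=x_i$. Replace the last term by its upper approximation from Lemma 3, used with $z_i=(x_i,1)/\sqrt2$ and $\Delta=\Delta_N/56$ and then rescaled. Minimize over $c$, and call the result $u_i^N$.

The approximation is from above at every codeword, so $u_i^N\ge u_i$. Evaluating it at the minimizer that defines $u_i$ gives
$$u_i^N-u_i\le K\Big(\sqrt{\gamma(N)\pi_i/\lambda_N}+\gamma(N)\Big).$$
Hence
$$\lambda_N\|u^N-u\|\le K\beta,\qquad\text{where }\beta=\sqrt{\Gamma_n\bar\pi}+\Gamma_n.\tag{6}$$
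The vector $u^N$ is determined by $(h_{N'})_{N'\le N}$ and one element of $\mathcal F_N$. As the configuration varies, it ranges over a set of size at most $\exp(KN\Lambda^3)$ that does not depend on the coins.

**Chaining.** Put $u^1=0$. From (6), $\|u\|\le K$ and $\lambda_2\le2\Gamma_n$, we get $\lambda_N\|u^N-u^{N/2}\|\le K\beta$ for every $N\in\mathcal N$.

For a fixed $v$, Hoeffding's inequality gives $\Pr[D(v)>2\|v\|\sqrt{t/n}]\le e^{-t}$. By a union bound, with probability at least $1-1/n$, all configurations and levels satisfy
$$D(u^N-u^{N/2})\le K\Lambda^{3/2}\lambda_N\|u^N-u^{N/2}\|\le K\Lambda^{3/2}\beta .$$
At the largest level $\lambda_N\ge1/\sqrt2$, so $D(u-u^N)\le\sqrt2\|u-u^N\|\le K\beta$. Summing over the at most $K\Lambda$ levels,
$$D(u)\le K\Lambda^{5/2}\beta\le\bar\pi/2+K\Lambda^5\Gamma_n.\tag{7}$$

**Removing the penalty.** Suppose (7) holds for all configurations, and take any $g$. Let $c_i$ be its optimal codewords on the training points, and choose each $h_N$ by Lemma 1. Then
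$$\frac1n\sum_{\rm train}\pi(c_i)\le\sum_N\lambda_N\big(2\rho_n(g)+256\gamma(N)\big)\le8\rho_n(g)+K\Lambda\Gamma_n .$$
At a training point, $u_i\le\ell_g(x_i)+\pi(c_i)$. At every point, $\ell_g(x_i)\le u_i-\pi_i$. In particular $\pi_i\le\pi(c_i)$ at training points. Combining these facts with (7),
$$L_n'(g)\le\frac1n\sum_{\rm train}\Big(u_i+\frac{\pi_i}2\Big)+K\Lambda^5\Gamma_n\le L_n(g)+12\rho_n(g)+K\Lambda^5\Gamma_n .$$
The event on which (7) fails contributes at most $4/n\le K\Gamma_n$ to the expectation. ∎

## 5 The Minimax Lower Bound

Lower bounds for $k$-means use distributions whose optimal quantizers are known explicitly. For a general channel we have no such description. Instead we show that the loss of an optimal autoencoder must vary across a sphere, and we tilt the data toward the places where it does well.

### 5.1 Fluctuations on a Sphere

We use Nazarov's inequality (Nazarov, 2003; Chernozhukov et al., 2017, Theorem 1). For a standard Gaussian vector $Z$, at most $M$ unit vectors $a_c$, reals $b_c$ and $s>0$,
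$$\Pr[\langle a_c,Z\rangle\le b_c+s\ \ \forall c]-\Pr[\langle a_c,Z\rangle\le b_c\ \ \forall c]\le s\big(\sqrt{2\log M}+2\big).$$
Put $T=\sqrt{2\log(8M)}$ and $\eta=c_0/\log M$. The absolute constant $c_0>0$ is chosen so that $\eta\le1/10$ and $5\eta T(\sqrt{2\log M}+2)\le1/8$. Let $d=\lceil8/\eta^2\rceil$.

**Lemma 4.** *Let $\varphi$ be a maximum of $M$ affine functions on $\mathbb R^d$ with $\varphi(0)\le0$. Let $X$ be uniform on the unit sphere and $\mu=\mathbb E\varphi(X)$. Then $\mathbb E|\varphi(X)-\mu|\ge\eta\mu/2$.*

*Proof.* We may assume $\mu>0$. Write $X=Z/|Z|$. By Chebyshev's inequality, $|Z|/\sqrt d\in[1-\eta,1+\eta]$ except with probability $1/4$.

Suppose this holds and $|\varphi(X)-\mu|<\eta\mu$. By convexity, $\varphi(sx)\le s\varphi(x)$ for $s\in[0,1]$, and the reverse inequality holds for $s\ge1$. So $Z$ lies outside the polyhedron
$$A=\sqrt d\,(1-\eta)^2\{\varphi\le\mu\},$$
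but inside its dilation by $(1+\eta)^2/(1-\eta)^2\le1+5\eta$.

Write $A=\{z:\langle a_c,z\rangle\le b_c\ \forall c\}$ with unit vectors $a_c$ and $b_c>0$. The constraints with $b_c>T$ are violated with total probability at most $Me^{-T^2/2}=1/8$. The other constraints move by at most $5\eta T$ under the dilation, so they account for probability at most $1/8$ by Nazarov's inequality. Altogether $\Pr[|\varphi(X)-\mu|<\eta\mu]\le1/2$. ∎

### 5.2 Hidden Rotations

*Proof of the lower bound in Theorem 1.* Fix $N\in\mathcal N$, and write $\gamma=\gamma(N)$ and $J=N/2$. By (2), $N\gamma\ge2\gamma(2)\ge3/2$, so $\gamma-1/N\ge\gamma/3$.

Take the unit spheres of $J$ orthogonal subspaces of dimension $d$. Call a distribution *balanced* if it gives mass $1/J$ to each sphere, and let $P_0$ be the balanced distribution that is uniform on each. Define
$$\varphi_g(x)=|x|^2-\ell_g(x)=\max_c\big[2\langle x,Wg(c)\rangle-W|g|^2(c)\big],\qquad G(P)=\sup_g\mathbb E_P\varphi_g .$$
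The function $G$ is convex and nonnegative, and the excess risk of $g$ is $G(P)-\mathbb E_P\varphi_g$. Optimizing the decoder for each encoder $f$ gives
$$G(P)=\sup_f\sum_y\frac{|\mathbb E_P[X\,W(y|f(X))]|^2}{\mathbb E_P\,W(y|f(X))}.\tag{8}$$

**Every balanced $P$ has $G(P)\le2\gamma$.** Let $Q_j$ be the law of the channel output given sphere $j$. By orthogonality, the sum in (8) is at most
$$\frac1J\sum_y\frac{\sum_jQ_j(y)^2}{\sum_jQ_j(y)}.$$
This is convex in $(Q_1,\dots,Q_J)$, and each $Q_j$ is a mixture of rows of $W$. So it is at most $\gamma(J)\le2\gamma$.

**The uniform distribution has $G(P_0)\ge\gamma/(9d)$.** Split $N$ codewords attaining (1) into pairs $c_{j,+},c_{j,-}$. Encode a point of sphere $j$ by the sign of its first coordinate $\xi$. The sum in (8) becomes
$$\frac{(\mathbb E|\xi|)^2}N\sum_y\frac{\sum_j\big(W(y|c_{j,+})-W(y|c_{j,-})\big)^2}{\sum_iW(y|c_i)} .$$
Its average over all pairings is $(\mathbb E|\xi|)^2(N\gamma-1)/(N-1)$. By Hölder's inequality, $(\mathbb E|\xi|)^2\ge(\mathbb E\xi^2)^3/\mathbb E\xi^4\ge1/(3d)$, and the claim follows.

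**The prior.** Let $g_0$ attain $G(P_0)$, with values in the span of the spheres. It exists by projection and compactness. Let $\mu_j$ be the mean of $\varphi_{g_0}$ on sphere $j$. On that sphere, define $\psi$ by centering $\frac12\operatorname{sign}(\varphi_{g_0}-\mu_j)$. Then $|\psi|\le1$, and Lemma 4 gives
$$\mathbb E_{P_0}[\psi\,\varphi_{g_0}]\ge\frac\eta4G(P_0)\ge4\zeta_0\gamma,\qquad\text{where }\zeta_0=\frac\eta{144d}.$$
Let $O=(O_1,\dots,O_J)$ be independent uniform rotations of the subspaces. For $\tau\le1/2$, to be chosen below, put
$$\alpha=\tau\sqrt{J/n},\qquad P_O=(1+\alpha\,\psi\circ O^{-1})P_0 .$$
The decoder $Og_0$ shows that
$$G(P_O)\ge G(P_0)+4\alpha\zeta_0\gamma.\tag{9}$$

**What a learner can gain.** Let $\bar\psi$ be the posterior mean of $\psi\circ O^{-1}$ given the sample, and let $\zeta=\sup|\bar\psi|$. The posterior mean of $P_O$ is
$$\bar P=(1-\alpha\zeta)P_0+\alpha\zeta\,(1+\bar\psi/\zeta)P_0,$$
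a mixture of $P_0$ and another balanced distribution. By convexity, every learner satisfies
$$\mathbb E\big[\mathbb E_{P_O}\varphi_{\hat g}\big]\le\mathbb E\,G(\bar P)\le G(P_0)+2\alpha\gamma\,\mathbb E\zeta.\tag{10}$$

It remains to make $\mathbb E\zeta\le\zeta_0$. The posterior factorizes over the spheres, and $\psi\circ O^{-1}$ has prior mean zero. So $\zeta$ is at most the largest $L^1$ distance between the posterior and the prior of any $O_j$.

The log-likelihood of a candidate rotation $o$ for sphere $j$ is
$$R_j(o)=\sum_{i\le n}\mathbf 1\{X_i\in\text{sphere }j\}\log\big(1+\alpha\psi(o^{-1}X_i)\big).$$
For fixed $O$ and $o$, the summands are independent, bounded by $2\alpha\le2\tau$, and have total variance at most $4\tau^2$. Since $\psi$ is centered and $|\log(1+v)-v|\le v^2$ for $|v|\le1/2$, we also have $|\mathbb ER_j(o)|\le2\tau^2$. Put $\delta=\zeta_0/(8J)$. By Bernstein's inequality, $|R_j(o)|\le t:=K\tau\log(2/\delta)$ except with probability $\delta$.

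Let $A_j=\{o:|R_j(o)|\le t\}$. Its complement has expected prior mass at most $\delta$. Taking $o=O_j$ shows that its expected posterior mass is also at most $\delta$. Conditioned on $A_j$, the posterior and the prior have density ratio in $[e^{-2t},e^{2t}]$. Hence
$$\mathbb E\zeta\le e^{2t}-1+4J\delta=e^{2t}-1+\zeta_0/2 .$$
As $\log(2/\delta)\le K\Lambda$, choosing $\tau=\zeta_0/(K\Lambda)$ with $K$ large gives $\mathbb E\zeta\le\zeta_0$.

Subtracting (10) from (9), the average excess risk is at least $2\alpha\zeta_0\gamma$. Since $\zeta_0\ge1/(K\Lambda^3)$, this is at least $\lambda_N\gamma(N)/(K\Lambda^7)$. Maximizing over $N$ finishes the proof. ∎

## 6 Memoryless Channels

### 6.1 Fixed Accuracy: A Threshold at Capacity

**Theorem 3.** *Let $W$ consist of $m$ independent uses of a fixed finite channel of capacity $C$, and let $n=\lceil e^{mR}\rceil$ with $R>0$.*

1. *If $R>C$, then $\mathcal E_n(W)$ tends to $0$ exponentially in $m$.*
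2. *If $R<C$, then $\mathcal E_n(W)\to1$. This holds even for data in $\mathbb R^d$, whenever $d/m\to\infty$.*

*Proof.* Suppose $R>C$. By (1), $\gamma(N)$ is at most the best success probability of maximum-likelihood decoding with $N$ messages. By the strong converse (Arimoto, 1973), that probability is exponentially small, uniformly over $N\ge e^{m(R+C)/2}$. For smaller $N$ the factor $\lambda_N$ is exponentially small. Since $\Lambda=O(m)$, Theorem 1 applies.

Suppose $R<C$. Let $P$ be uniform on $mn$ independent uniform points of the unit sphere in $\mathbb R^d$. By the channel coding theorem (Shannon, 1948), the index of a point can be sent with error probability $o(1)$. So the optimal risk is $o(1)$.

With probability at least $1-1/m$, the index of a test point does not occur in the sample. The point is then uniform on the sphere and independent of $\hat g$. Its expected loss is at least
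$$1-2\,\mathbb E\max_c\langle X,W\hat g(c)\rangle\ge1-2\sqrt{2\log M/d}=1-o(1).\qquad∎$$

### 6.2 The Learning Curve: Bit Flips and Erasures

Now let $\mathcal C=\{0,1\}^m$. The binary symmetric channel (BSC) flips each bit independently with probability $\epsilon\in(0,1/2)$. The binary erasure channel (BEC) erases each bit independently with probability $\epsilon\in(0,1)$.

Let $Q$ be the output law under a uniform codeword, and let $\iota=\log[W(Y|c)/Q(Y)]$ with $Y\sim W(\cdot|c)$. This *information density* is a sum of $m$ independent copies of a variable $\iota_1$ whose law does not depend on $c$. Below, $\approx$ means equality up to factors polynomial in $m$ and $\log n$.

**Theorem 4.** *For either channel with fixed $\epsilon$, all sufficiently large $m$, and all $n\ge2$,*
$$\mathcal E_n(W)\approx\mathbb E\min\Big\{1,\sqrt{e^{\iota}/n}\Big\}.$$
*In particular, $\mathcal E_n(W)\approx\sqrt{\kappa^m/n}$ for $n\ge2^m$, where $\kappa=(\mathbb Ee^{\iota_1/2})^2$ equals*
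$$2\big(\epsilon^{3/2}+(1-\epsilon)^{3/2}\big)^2\ \text{ for the BSC},\qquad\big(\epsilon+\sqrt2(1-\epsilon)\big)^2\ \text{ for the BEC}.$$

A noisy code thus behaves like $k$-means with a random number $e^\iota$ of centers. The exponent $\log\kappa$ is the Rényi divergence of order $3/2$ between the joint law of one input and output and the product of their marginals.

*Proof.* Two complementary codewords give $\gamma(2)\ge3/4$ for large $m$, so Theorem 1 applies. We first show that $\gamma(N)\approx\gamma_0(N):=\mathbb E\min(1,e^\iota/N)$.

For the lower bound, draw the codewords independently and uniformly. Jensen's inequality, used as in Yassaee et al. (2013), gives
$$\gamma(N)\ge\mathbb E\frac{e^\iota}{e^\iota+N-1}\ge\frac{\gamma_0(N)}2 .$$

For the BEC, condition on the set of $s$ surviving positions. The success probability is the number of distinct restrictions of the codewords divided by $N$. This is at most $\min(1,2^s/N)$, and $e^\iota=2^s$. So $\gamma\le\gamma_0$.

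For the BSC, fix $N$ codewords and let $\nu$ be the density of their empirical law with respect to the uniform measure. Let $T_\delta$ be the noise operator with flip probability $\delta$, and put $q=T_\epsilon\nu$. The success probability equals $\mathbb E\min\{1,e^\iota/(Nq(Y))\}$, so we must show that $q(Y)$ is rarely small.

Let $\Pr_\delta$ refer to sending a random one of the codewords with flip probability $\delta\le\epsilon$. We claim that
$$\Pr\nolimits_\delta[q(Y)\le v]\le v\qquad\text{for all }v>0.\tag{11}$$
Write $T_\epsilon=T_{\delta'}T_\delta$ with $\delta'\in[0,1/2)$, and put $f=(T_\delta\nu)\mathbf 1\{q\le v\}$. The operator $T_{\delta'}$ is positive semidefinite, preserves pointwise order, and fixes constants. So under the uniform measure
$$v\,\mathbb Ef\ge\mathbb E[fq]\ge\mathbb E[f\,T_{\delta'}f]\ge(\mathbb Ef)^2,$$
which proves (11). Integrating (11) gives, for $b\ge1/N$,
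$$\mathbb E_\delta\min\{1,b/q(Y)\}\le(1+\log N)\min(1,b).\tag{12}$$

Condition on the number $k$ of flips, which determines $\iota$.

- If $k\le\epsilon m$, then $e^\iota\ge e^{mC}\ge1$. The conditional law of the noise is at most $m+1$ times the law of independent flips with probability $k/m$. By (12), these values of $k$ contribute at most $(m+1)(1+\log N)\gamma_0(N)$.
- If $k>\epsilon m$, then $e^\iota\le e^{mC}$. By (12) with $\delta=\epsilon$, these values contribute at most $(1+\log N)\min(1,e^{mC}/N)$ in total. This is at most $3(1+\log N)\gamma_0(N)$, because $\Pr[k\le\epsilon m]\ge1/3$ for large $m$.

Hence $\gamma\approx\gamma_0$ for both channels.

Finally, $\lambda_N\min(1,a/N)\le\min(1,\sqrt{a/n})$ for every $a>0$ and $N\in\mathcal N$. For $a\ge2$, the largest $N\in\mathcal N$ with $N\le a$ attains this bound within a factor $\sqrt2$. For $a<2$ the right side is at most $2\Gamma_n$. Take $a=e^\iota$, average, and use $|\mathcal N|\le K\Lambda$. This gives $\Gamma_n\approx\mathbb E\min(1,\sqrt{e^\iota/n})$. The last assertion follows from $e^\iota\le2^m$. ∎

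### 6.3 Comparison with Uniform Convergence

The residual term in Theorem 2 cannot be dropped.

**Theorem 5.** *For the BSC, let $n$ be a multiple of $2^m$ and put $\kappa_2=\mathbb Ee^{\iota_1}=2(\epsilon^2+(1-\epsilon)^2)$. Some distribution $P$ satisfies*
$$\mathbb E\sup_g\,[L_P(g)-L_n(g)]\ge\sqrt{\kappa_2^m/n}.$$

*Proof.* Let $P$ be uniform on $D$ orthonormal vectors. As $D\to\infty$, the samples are distinct with probability tending to one. Assign each codeword to $n/2^m$ of them. Put $v(y)=\sum_iW(y|c_i)X_i$ and $g(y)=v(y)/|v(y)|$. Then
$$L_n(g)\le2-\frac2n\sum_y|v(y)|=2-2\sqrt{\kappa_2^m/n}.$$
Every unseen point has loss $2$, so $L_P(g)\ge2(1-n/D)$. Take $D$ large. ∎

By Jensen's inequality, $e^C<\kappa<\kappa_2$. The true rate is therefore exponentially worse than a count of $e^{mC}$ codewords would suggest, and exponentially better than uniform convergence over all decoders can certify.

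**Table 1.** Base-2 exponents per latent bit for the BSC.

| Flip probability $\epsilon$ | 0.1 | 0.2 | 0.3 |
|---|---|---|---|
| Learning threshold, $C/\log2$ | 0.531 | 0.278 | 0.119 |
| **Minimax rate, $\log_2\kappa$** | **0.649** | **0.374** | **0.170** |
| Barrier for uniform convergence, $\log_2\kappa_2$ | 0.714 | 0.444 | 0.214 |
| Counting codewords | 1 | 1 | 1 |

## 7 Related Work

Learning noiseless quantizers is well understood. Bartlett et al. (1998) gave minimax lower bounds, Biau et al. (2008) gave dimension-free upper bounds, and Fefferman et al. (2016) obtained the square-root dependence on the number of centers up to logarithms. The use of sup-norm covers to handle a minimum of many functions appears there and in Foster & Rakhlin (2019). Our Lemma 3 combines this idea with the disambiguation lemma of Alon et al. (2021) and with a negative quadratic term, as in the offset complexities of Liang et al. (2015). None of these works involves a channel.

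Another line of work relates generalization to the information in a representation. Shwartz-Ziv et al. (2018) proposed that the generalization gap of a classifier scales as $\sqrt{e^I/n}$, where $I$ is the mutual information between input and representation. Kawaguchi et al. (2023) proved bounds of a related kind. In our setting $I\le mC$. Theorems 3 and 4 show that the analogous formula for autoencoders predicts the right threshold but understates the worst-case error beyond it. Romanov et al. (2022) found a transition at capacity in the sample complexity of Gaussian mixtures, where the noise is part of the data and no encoder is learned.

Learning theory for communication has mostly treated an unknown channel (Weinberger, 2021; Bernardo et al., 2023), whereas here the data distribution is unknown. Shevchenko et al. (2023) characterize the population risk of shallow autoencoders on Gaussian data. The closest work to ours is Linder et al. (1997), who posed the empirical design problem for noisy channels and proved the bound quoted in the introduction. We know of no earlier result that identifies how the minimax rate depends on the channel.

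## 8 Conclusion

We determined the minimax rate for learning an autoencoder with a noisy discrete code. The rate (1) is governed by the success probability of posterior sampling, (2) is attained by empirical risk minimization, and (3) has a threshold at capacity for memoryless channels and a closed form for bit flips and erasures.

Our bounds match only up to powers of $\log(nM)$, and they do not address the cost of finding a good minimizer. The threshold in Theorem 3 holds once the dimension grows faster than $m$, but the matching lower bound in Theorem 1 uses dimension up to $O(n\log^2M)$. The exact learning curve above the threshold in dimension polynomial in $m$ remains open.
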